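# Turnover and Price Convergence in Repeated Multi-Commodity Auctions and Large Double Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when competition drives the clearing prices of a repeated multi-commodity uniform-price auction to the spot prices. Bidders have unit demand for each good, conditionally independent informative signals, and budgets that together cover the supply with some slack. The answer is governed by the *turnover* $\tau$, the expected number of winners who would be replaced if a period were replayed with fresh signals and randomization. For arbitrary policies and adversarial spot prices, the average squared pricing error is at most a constant times the average of $1/(1+\tau)$, plus regret and discretization terms. If spot prices have a density bounded below and signals have Lipschitz log-likelihoods, no policies improve on this order. Under these conditions, every Bayes–Nash equilibrium of the single-good auction has mean squared error $\Theta(1/(1+\sum_i w_i(1-w_i)))$, where $w_i$ is the probability that bidder $i$ wins.

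We then treat the double auction with interdependent values of Reny and Perry, with smooth primitives, conditionally i.i.d. signals, and comparable numbers of buyers and sellers. With $n$ traders, *every* equilibrium either has $O(1)$ expected trades or matches the fully revealing rational expectations price up to mean squared error $O(1/n)$. A sufficiently fine bid grid adds a term quadratic in its step. None of these results assumes noise, exploration, or symmetric or monotone strategies.

## 1 Introduction

We consider a multi-commodity uniform-price auction in which many budget-constrained bidders learn at the same time. Baltaoglu, Tong and Zhao [1] solved the learning problem of one such bidder. He divides a budget among bids for $K$ goods, and a cleared bid earns the spot price $\pi_{t,k}$ minus the clearing price $\lambda_{t,k}$. The two prices may be dependent, but they are exogenous.

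Here the bids determine the clearing price. In each period, each of $n$ bidders receives a private signal about the spot prices and submits a vector of bids. The $Q_k$ highest bids for good $k$ win and pay the highest losing bid. No single bidder can predict $\pi_{t,k}$ accurately, although all signals together can. We ask when $\lambda_{t,k}$ must be close to $\pi_{t,k}$, given only that the bidders have small regret.

### 1.1 Motivating applications

The application in [1] is virtual trading in electricity markets, where $\lambda$ is the day-ahead price and $\pi$ is the real-time price. Virtual trading was introduced to bring these prices together. Whether it does so depends on the whole population of traders, who use different algorithms and have no reason to coordinate on a symmetric equilibrium. Our model isolates this issue. It keeps the budgets and the uncertainty about $\pi$, and it omits the transmission network.

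The same question underlies rational expectations equilibrium (REE), in which prices reveal the traders' pooled information. The usual justification exhibits one equilibrium of a large auction that approximates the REE. That leaves open what happens in the other equilibria.

### 1.2 Main results and related work

We show that one statistic, the turnover $\tau$ of the winners, determines the order of the pricing error. With conditionally independent informative signals and sufficient budgets, Theorem 1 bounds the squared error by $1/(1+\tau)$ on average, up to a constant factor, regret and discretization. Theorem 3 gives the matching lower bound for smooth signals and spot prices with a density bounded below. Corollary 1 combines them into a two-sided estimate for every equilibrium of the single-good auction. Theorem 4 shows that, in a smooth double auction with interdependent values and continuous or finely spaced bids, every equilibrium with more than a constant number of expected trades approximates the REE. As an application of Theorem 1, Theorem 2 gives an efficient policy that makes prices converge when signals are finite-valued and bidders are occasionally absent.

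The study of information aggregation in auctions goes back to Wilson [2] and Milgrom [3]. Pesendorfer and Swinkels [4] showed that, with boundedly informative signals, the *symmetric* equilibrium of the $Q$-unit common-value auction aggregates information exactly when $Q$ and $n-Q$ both diverge. Later work on symmetric equilibria studied limit prices, rates and finite markets [5, 6, 7]. Symmetric play has turnover $Q(n-Q)/n$. Under our smoothness assumptions, their criterion is therefore the symmetric case of Corollary 1. Siga and Mihm [8] characterized the information structures that permit aggregation with a continuum of traders. Our assumption (A3) is a quantitative relative of their betweenness property.

For double auctions with interdependent values, Reny and Perry [9] proved that, generically, for fine grids and many traders, *some* monotone equilibrium approximates the REE. Barelli, Govindan and Wilson [10] study several types of traders, with one strategy per type. Cripps and Swinkels [11] proved that *all* nontrivial equilibria are asymptotically efficient, but for *private* values, where there is no winner's curse. To our knowledge, Theorem 4 is the first result of this kind for interdependent values.

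Summing the gains from a fixed profile of deviations is the smoothness method [12]. In large auctions it has been used to bound welfare with private values [13, 14]. Those papers follow Swinkels [15] in using random demand or supply to limit each bidder's influence on the price. We use no such noise. Our main tool, Lemma 1, bounds that influence by the turnover and the pricing error itself. Outside auctions, individual regret conditions have been shown to imply accurate joint predictions in communication protocols [16].

## 2 Problem formulation

Good $k$ has supply $Q_k\in\{1,\dots,n-1\}$, and we put $m_k=\min(Q_k,n-Q_k)$. Period $t$ proceeds as follows.

1. Nature chooses a state, which includes the spot prices $\pi_t\in[0,1]^K$. The choice may depend arbitrarily on the past. Let $\mathcal G_t$ be generated by this state and the entire past, including the bidders' private memories.
2. Bidder $i$ observes a signal $s_{t,i}=(s_{t,i,1},\dots,s_{t,i,K})$ and chooses $x_{t,i}\in[0,1]^K$ with $\|x_{t,i}\|_1\le B_i$. He may use his past observations and fresh private randomness.
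3. Each bidder is independently absent with probability $\delta\in[0,1/2]$, in which case his bids are replaced by zeros. The main case is $\delta=0$. Only Theorem 2 needs $\delta>0$.
4. The bids for each good are ranked, with ties broken by independent uniform lottery numbers. The top $Q_k$ win one unit each and pay the highest losing bid $\lambda_{t,k}$.

Let $W_{t,i,k}$ indicate that bidder $i$ wins good $k$. His payoff is $r_{t,i}=\sum_k(\pi_{t,k}-\lambda_{t,k})W_{t,i,k}$.

Let $\mathcal D_\alpha=\{0,1/\alpha,\dots,1\}$ for a positive integer $\alpha$. A *rule* of bidder $i$ is a tuple $\phi=(\phi_1,\dots,\phi_K)$, where $\phi_k$ maps the $k$-th signal to $\mathcal D_\alpha$ and $\sum_k\max\phi_k\le B_i$. Let $r_{t,i}(\phi)$ be his payoff when he uses $\phi$ and the auction is cleared again, with the other bids, the absences and the lottery numbers unchanged. The regrets are

$$
\mathcal R_{T,i}=\sup_\phi\ \mathbb E\sum_{t=1}^T\big(r_{t,i}(\phi)-r_{t,i}\big),\qquad \mathcal R_T=\sum_{i=1}^n\mathcal R_{T,i}.
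$$

Thus regret accounts for a bidder's own effect on the price. A Bayes–Nash equilibrium of the one-period auction has $\mathcal R_1\le0$ for every $\alpha$.

We make three assumptions, with constants $\epsilon\in(0,1]$ and $L\ge1$.

**(A1) Independence.** Given $\mathcal G_t$, the signals of different bidders are independent.

**(A2) Budgets.** There are sets of bidders $A_1,\dots,A_K$ such that bidder $i$ belongs to at most $B_i$ of them and $(1-\delta)|A_k|\ge Q_k+\epsilon m_k$.

**(A3) Information.** There are functions $g_{i,k}(s,x)\in[-1,1]$, nonincreasing and $L$-Lipschitz in $x\in[0,1]$, such that for all $t,k,x$,

$$
(\pi_{t,k}-x)\,\frac1{|A_k|}\sum_{i\in A_k}\mathbb E\big(g_{i,k}(s_{t,i,k},x)\mid\mathcal G_t\big)\ \ge\ \epsilon(\pi_{t,k}-x)^2 .
$$

The bidders need not know $A_k$ or $g_{i,k}$. Assumption (A3) holds if a $[0,1]$-valued signal has conditional mean $\psi(\pi_{t,k})$ with $\epsilon\le\psi'\le L$: take $g(s,x)=s-\psi(x)$. One bit with mean $(1+\pi_{t,k})/3$ is enough.

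Suppose that $\delta=0$, the budgets equal an integer $B$, and the supplies equal $Q\le n/2$. Assigning bidders to goods cyclically gives (A2) whenever $nB\ge K\lceil(1+\epsilon)Q\rceil$. This is nearly necessary. Since $Q\sum_k\lambda_{t,k}\le nB$, clearing prices cannot follow spot prices equal to one if $nB\le(1-\epsilon)KQ$.

### 2.1 Turnover

Small regret alone does not imply price convergence.

**Example.** Let $K=1$, $B_i=1$ and $\delta=0$. In each period a scheduled group of $Q$ bidders bids one, and all others bid zero. The price is zero. An outsider would have to pay one to win, so nobody has positive regret, however large the market is.

The winners in this example are predictable. We measure the departure from predictability by the *turnover*

$$
\tau_{t,k}=\sum_{i=1}^n\operatorname{Var}(W_{t,i,k}\mid\mathcal G_t).
$$

If the period is played twice, independently given $\mathcal G_t$, then $\tau_{t,k}$ is the expected number of bidders who win the first time and lose the second. Always $0\le\tau_{t,k}\le m_k$.

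Below, $c$ and $C$ denote positive constants that may change from line to line. In Section 3 they depend only on $\epsilon$ and $L$.

## 3 Online learning approach to price convergence

We compare the bidders with a reference profile whose aggregate demand crosses the supply near the spot price. At fixed prices, this profile gains an amount quadratic in the pricing error. The difficulty is that a losing bidder must beat the lowest winning bid, which may be far above the clearing price.

### 3.1 Turnover and the spacing of bids

Consider one good with supply $Q$ and independent bids in $[0,1]$. Write $x_{(j)}$ for the $j$-th highest bid, with $x_{(0)}=1$ and $x_{(n+1)}=0$. Put

$$
\lambda=x_{(Q+1)},\qquad\lambda^+=x_{(Q)},\qquad\Delta=x_{(Q-1)}-x_{(Q+2)} .
$$

A change in one bid moves $\lambda$ and $\lambda^+$ by at most $\Delta$.

**Lemma 1.** *Let the bids be independent, with arbitrary laws and turnover $\tau$. For every constant $\pi\in[0,1]$ and every random price $p\in[\lambda,\lambda^+]$,*

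$$
\mathbb E\Delta\le C\left(\sqrt{\frac{\mathbb E(p-\pi)^2}{1+\tau}}+\frac1{1+\tau}\right),
$$

*where $C$ is an absolute constant.*

Ordinary anti-concentration gives only $\mathbb E\Delta=O((1+\tau)^{-1/2})$. The pricing error on the right can be absorbed into the quadratic gain of the reference profile, which yields the sharp rate.

### 3.2 Convergence of the clearing price

**Theorem 1.** *Under (A1)–(A3), for any bidding policies and any $\alpha$ and $T$,*

$$
\mathbb E\sum_{t,k}m_k(\pi_{t,k}-\lambda_{t,k})^2\ \le\ C\,\mathbb E\sum_{t,k}m_k\left(\frac1{1+\tau_{t,k}}+\frac1{\alpha^2}\right)+C\max(\mathcal R_T,0).
$$

Hence, if the grid is fine and $\mathcal R_T$ is small relative to $T\sum_km_k$, substantial mispricing requires many periods in which all but a bounded number of winners are predictable. The example of Section 2.1 is essentially the only obstruction.

The proof uses a reference profile in which only the bidders in $A_k$ bid on good $k$, so that all budgets are respected. Each of them randomizes so that his expected demand at price $x$ is an affine function of $g_{i,k}(s,x)$.

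### 3.3 Exponential weights on discrete set (EWDS) policy

Suppose each $s_{t,i,k}$ takes at most $M$ values. After each period, a bidder learns $\pi_t$, his own presence and lottery numbers, and the two marginal bids for each good with their lottery numbers. He can then compute $r_{t,i}(\phi)$ for every rule.

Let $\ell=\max(1,KM\log(\alpha+1))$, which bounds the logarithm of the number of rules. EWDS draws $\phi$ with probability proportional to $\exp(\eta_t\sum_{j<t}r_{j,i}(\phi))$. Writing $\langle\cdot\rangle_t$ for the mean under this law, it uses the rate

$$
\eta_t=\sqrt{\ell/(K^2\ell+V_{t-1})},\qquad V_t=\sum_{j\le t}\langle r_{j,i}^2\rangle_j .
$$

This is second-order tuning as in [17]. Sampling uses the sum-product form of the knapsack recursion in [1], as in [18].

Specifically, the cumulative payoff has the form $\sum_{k,s}G_{k,s}(\phi_k(s))$. The maps $\phi_k$ with maximum at most $j/\alpha$ have total weight $F_k(j)=\prod_s\sum_{l\le j}e^{\eta_tG_{k,s}(l/\alpha)}$. With $F_k(-1)=0$ and $U_0=1$, compute

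$$
U_k(b)=\sum_{j=0}^{\min(b,\alpha)}\big(F_k(j)-F_k(j-1)\big)U_{k-1}(b-j),\qquad 0\le b\le\alpha\min(B_i,K).
$$

Sample the maxima backward through this table. For each good, sample the first signal value attaining the maximum, and then the remaining bids independently. A period takes $O(K^2\alpha^2+KM\alpha)$ arithmetic operations, counting exponentials as one operation.

**Theorem 2.** *With the finite signals and feedback above, EWDS has regret at most $3K\sqrt{\ell T}+K\ell$ against arbitrary opponents. Suppose also that (A1)–(A3) hold, $\delta>0$, and $Q_k=Q\le n/2$ for all $k$. If all bidders use EWDS with $\alpha=\lceil\sqrt Q\rceil$, then*

$$
\frac1{KT}\,\mathbb E\sum_{t,k}(\pi_{t,k}-\lambda_{t,k})^2\le C\left(\frac1{\delta Q}+\frac{n\ell}{QT}\right).
$$

The learning term decays as $1/T$ because the bidders' payoffs, and with them their regret, shrink as prices converge.

### 3.4 Lower bound of pricing error for any bidding policy

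A lower bound requires that spot prices be uncertain and that no single signal reveal too much.

**(A4) Regularity.** The state is $\pi_t$. Given the past and the other coordinates, $\pi_{t,k}$ has a density at least $\epsilon$ on $[0,1]$. Given the past and $\pi_t$, each $s_{t,i}$ has a positive density, with respect to a fixed measure, whose logarithm is $L$-Lipschitz in each coordinate of $\pi_t$.

Independent uniform spot prices with the one-bit signals of Section 2, drawn independently, satisfy (A4).

**Theorem 3.** *Under (A1) and (A4), for any bidding policies and all $t,k$,*

$$
\mathbb E(\pi_{t,k}-\lambda_{t,k})^2\ \ge\ c\,\mathbb E\frac1{1+\tau_{t,k}} .
$$

The proof shows that the set of bids above a marginal price level cannot distinguish spot prices at distance $(1+\tau)^{-1/2}$. Incentives play no role, so even cooperating bidders cannot do better at the same turnover. Since $\tau_{t,k}\le Q$, the first term in Theorem 2 has the optimal order for fixed $\delta$.

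**Corollary 1.** *Let $T=K=1$, $B_i=1$ and $\delta=0$. Assume (A1), (A4), and (A3) with $A_1$ the set of all bidders. In every Bayes–Nash equilibrium,*

$$
\frac{c}{1+\sum_iw_i(1-w_i)}\ \le\ \mathbb E(\pi-\lambda)^2\ \le\ \frac{C}{1+\sum_iw_i(1-w_i)},
$$

*where $w_i$ is the ex ante probability that bidder $i$ wins. For fixed $\epsilon$ and $L$, a sequence of equilibria therefore has $\lambda-\pi\to0$ in probability if and only if $\sum_iw_i(1-w_i)\to\infty$.*

The bidders may have different signal distributions, and their strategies may be asymmetric, mixed and nonmonotone.

## 4 Double auctions with interdependent values

When sellers also bid, turnover need not be assumed. It follows from the volume of trade.

There are $Q$ sellers with one unit each and $n-Q$ buyers with unit demand, where $\epsilon\le Q/n\le1-\epsilon$. The state $\omega\in[0,1]$ has an arbitrary prior. Given $\omega$, the signals $s_i\in[0,1]$ are i.i.d. with density $f(s|\omega)$ and distribution function $F(s|\omega)$. Trader $i$ values a unit at $v_i=v(s_i,\omega)\in[0,1]$.

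**(D) Primitives.** The functions $f$ and $v$ are continuously differentiable on $[0,1]^2$, with $f>0$, $\partial_sv>0$ and $\partial_\omega v\ge0$. Moreover, $\partial_\omega F(s|\omega)<0$ for $0<s<1$.

The last condition follows from strict affiliation, $\partial_s\partial_\omega\log f>0$.

Each trader submits a bid in $\mathcal D_\alpha$, or in $[0,1]$, which we denote by $\alpha=\infty$. The $Q$ highest bidders end up holding the units. Trades take place at $p=(1-\gamma)\lambda+\gamma\lambda^+$, for a fixed $\gamma\in[0,1]$. The lottery numbers may have any independent atomless laws on $[0,1]$, so buyers may be given priority in ties. Trader $i$ receives $(v_i-p)(W_i-o_i)$, where $o_i=1$ for sellers and $o_i=0$ for buyers.

Define $q(\omega)$ by $1-F(q(\omega)|\omega)=Q/n$. The fully revealing REE price of the limit market is

$$
P(\omega)=v(q(\omega),\omega).
$$

The *volume* is the number of buyers who obtain a unit. Let $\mathrm{Loss}$ be the sum of the $Q$ highest values minus $\sum_iv_iW_i$.

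**Theorem 4.** *Under (D), there are constants $V_0,\alpha_0,C$, depending only on $f$, $v$ and $\epsilon$, with the following property. For every $n$, $\gamma$ and $\alpha\in[\alpha_0,\infty]$, every Bayes–Nash equilibrium either has expected volume at most $V_0$, or satisfies*

$$
\mathbb E\big(p-P(\omega)\big)^2+\frac{\mathbb E\,\mathrm{Loss}}n\ \le\ C\left(\frac1n+\frac1{\alpha^2}\right).
$$

The first alternative is needed because of no-trade equilibria. Bounded volume forces a loss of order $n$, as one sees by pairing buyers with sellers. With continuous bids, there is thus nothing between two extremes: an equilibrium has $O(1)$ expected trades, or it loses only $O(1)$ of a surplus of order $n$.

The proof has three steps. Deviations to the REE bids, together with Lemma 1, bound the error by $C(1/(1+\tau)+\alpha^{-2})$. Approximate efficiency then forces any turnover above a constant to be of order $n$. Finally, bounded turnover and large volume would give many buyers and sellers who almost always trade. We construct a mixture of their deviations that is profitable in every state and for every position of the marginal bids.

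## 5 Conclusion

Under (A1)–(A4), the squared pricing error of no-regret bidders has the order of $1/(1+\tau)$, up to regret and discretization. In the double auction of Section 4, a constant expected volume suffices for every equilibrium to approximate the REE.

We have not determined whether equilibria with positive but bounded volume persist in large double auctions with interdependent values. For private values they do not [11]. For electricity markets, the main missing features are multi-unit bids and network constraints that couple the goods.

## A Two lemmas on independent bids

In this appendix the bids $x_i$ and the atomless lottery numbers $u_i\in[0,1]$ are mutually independent. We identify sets of bidders with their indicator vectors and write $\ominus$ for symmetric difference.

A *cut* is a pair $(b,u)\in[0,1]^2$. Let $X_i$ indicate that $(x_i,u_i)$ exceeds the cut lexicographically. Put $\nu_i=\mathbb EX_i$, $N=\sum_iX_i$, $\mu=\mathbb EN$ and $\sigma^2=\operatorname{Var}N$. The sets $X$ and $W$ are nested, so $|X\ominus W|=|N-Q|$. Applying $\operatorname{Var}Y\le2\operatorname{Var}Y'+2\mathbb E(Y-Y')^2$ to each coordinate gives

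$$
\tau\le2\sigma^2+2\mathbb E|N-Q|,\qquad\sigma^2\le2\tau+2\mathbb E|N-Q|. \tag{1}
$$

We also use the following elementary bound. A sum of independent centered variables, each bounded by one and with total variance at most $\sigma^2$, has fourth moment at most $3\sigma^4+\sigma^2$.

**Proof of Lemma 1.** Put $h=1/(1+\tau)$ and $e^2=\mathbb E(p-\pi)^2$. Take the cut $(y,1)$, so that $N$ counts the bids above $y$. Fix an integer $j$ with $|j-Q|\le1$. By independence,

$$
\mathbb E\big((X_i-\nu_i)\mathbf 1\{N\ge j\}\big)=\nu_i(1-\nu_i)\Pr(N-X_i=j-1)=(1-\nu_i)\,\mathbb E\big(X_i\mathbf 1\{N=j\}\big).
$$

Let $Y=\sum_i(1-\nu_i)X_i$, which has mean $\sigma^2$ and variance at most $\sigma^2$. Summing over $i$ gives

$$
\sigma^2\Pr(N=j)=\mathbb E\big((N-\mu)\mathbf 1\{N\ge j\}\big)+\mathbb E\big((\sigma^2-Y)\mathbf 1\{N=j\}\big).
$$

Also $|\mu-j|\Pr(N=j)=\mathbb E(|N-\mu|\mathbf 1\{N=j\})$. Set $D=1+\sigma^2+|\mu-j|$. Hölder's inequality, applied to these three expectations, yields

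$$
D\Pr(N=j)\le\big(1+3(3\sigma^4+\sigma^2)^{1/4}\big)\Pr(N\ge j)^{3/4}\le5\sqrt D\,\Pr(N\ge j)^{3/4}.
$$

The same argument for the variables $1-X_i$ gives this bound with $\Pr(N\le j)$. By (1),

$$
1+\tau\le1+2\sigma^2+2(\sigma+|\mu-j|+1)\le4D.
$$

Hence

$$
\Pr(N=j)\le10\sqrt h\,\min\big(\Pr(N\ge j),\Pr(N\le j)\big)^{3/4}. \tag{2}
$$

For $y\in[0,1)$, we have $x_{(Q+2)}\le y<x_{(Q-1)}$ exactly when $|N-Q|\le1$. Thus $\mathbb E\Delta=\int_0^1\Pr(|N-Q|\le1)\,dy$.

If $y>\pi$, the event $N\ge j$ implies $x_{(Q-1)}>y$. If $y<\pi$, the event $N\le j$ implies $x_{(Q+2)}\le y$. In either case it implies $|p-\pi|+\Delta\ge|y-\pi|$. Since $\Delta\le1$, the $L^2$ norm of $|p-\pi|+\Delta$ is at most $d=e+\sqrt{\mathbb E\Delta}$. Chebyshev's inequality and (2), summed over the three values of $j$, give

$$
\mathbb E\Delta\le60\sqrt h\int_0^\infty\min(1,d^2/z^2)^{3/4}dz=180\sqrt h\,\big(e+\sqrt{\mathbb E\Delta}\big).
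$$

It follows that $\mathbb E\Delta\le360e\sqrt h+180^2h$. ∎

**Lemma 2.** *Suppose the bids are independent in each state $\omega$, with turnover $\tau(\omega)$. Suppose the law of each bid in any state is at most $\rho$ times its law in any other state. For every state $\omega_0$, there are a cut with $\mathbb E_{\omega_0}N=Q+\frac12$ and a fixed set $H$ such that, in every state $\omega$,*

$$
\operatorname{Var}_\omega N\le C(1+\tau(\omega_0)),\qquad\tau(\omega)\le\mathbb E_\omega|W\ominus H|\le C(1+\tau(\omega_0)).
$$

*Here $C$ depends only on $\rho$. In particular, the numbers $1+\tau(\omega)$ are within a constant factor of one another.*

**Proof.** Work first in state $\omega_0$. Let $b$ be the least $y\ge0$ with $\mathbb E\#\{i:x_i>y\}\le Q+\frac12$. Then $\mathbb E\#\{i:x_i\ge b\}\ge Q+\frac12$. The mean of $N$ for the cut $(b,u)$ moves continuously between these two expectations as $u$ varies, so the required cut exists.

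By (1), $\sigma^2\le2\tau(\omega_0)+2\sigma+1$, and hence $\sigma^2\le4\tau(\omega_0)+6$. Let $H=\{i:\nu_i\ge1/2\}$. Then

$$
\mathbb E_{\omega_0}|X\ominus H|=\sum_i\min(\nu_i,1-\nu_i)\le2\sigma^2,
$$

and so $\big||H|-Q\big|\le2\sigma^2+\frac12$. In any state, $\operatorname{Var}_\omega N\le\mathbb E_\omega|X\ominus H|\le2\rho\sigma^2$. Furthermore,

$$
|W\ominus H|\le|N-Q|+|X\ominus H|\le2|X\ominus H|+\big||H|-Q\big|.
$$

Finally, $\operatorname{Var}_\omega W_i\le\mathbb E_\omega(W_i-H_i)^2$ gives $\tau(\omega)\le\mathbb E_\omega|W\ominus H|$. ∎

## B Proof of Theorem 1

Fix $t$ and $k$, suppress these indices, and condition on $\mathcal G_t$. The bids are then independent. Define

$$
\kappa=\frac Q{(1-\delta)|A|},\qquad\theta=\frac{\epsilon m}{(1-\delta)|A|},\qquad z_i(x)=\kappa+\theta g_i(s_i,x)\quad(i\in A).
$$

We have $\theta\le\kappa$, and (A2) gives $\kappa+\theta\le1$. Thus $z_i$ takes values in $[0,1]$, is at most $2\kappa$, is nonincreasing, and is $\theta L$-Lipschitz.

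*Reference rules.* For $\xi\in[0,1]$, let bidder $i\in A$ bid the largest positive grid point $x$ with $z_i(x)\ge\xi$, or zero if there is none. Bidders outside $A$ bid zero. Doing this for all goods defines a rule that does not depend on $t$ and is feasible by (A2). We average over a uniform $\xi$. The bid is then at least $j/\alpha$ with probability $z_i(j/\alpha)$, for $j\ge1$.

*Gain from deviating.* Let $\lambda_{-i}$ be the $Q$-th highest of the other bids. It equals $\lambda$ if $i$ actually wins and $\lambda^+$ otherwise. A deviating bidder pays $\lambda_{-i}$ if he wins.

Consider a present bidder $i\in A$. If $\pi>\lambda_{-i}$, his reference bid wins with probability at least $z_i(\lambda_{-i})-\theta L/\alpha$. If $\pi<\lambda_{-i}$, it wins with probability at most $z_i(\lambda_{-i})$. His reference payoff is therefore at least

$$
(\pi-\lambda_{-i})z_i(\lambda_{-i})-\theta L|\pi-\lambda|/\alpha .
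$$

Every other bidder has reference bid zero and a nonnegative reference payoff.

The function $(\pi-x)z_i(x)$ is $(2+L)\kappa$-Lipschitz. At most $\min(|A|,n-Q)$ members of $A$ lose, and $\kappa\min(|A|,n-Q)\le2m$. Also $\theta|A|\le2m$. Let $a_i$ indicate presence, and put $Z(x)=\sum_{i\in A}a_iz_i(x)$. The actual payoffs sum to $Q(\pi-\lambda)$. Hence the sum $\Gamma$ of the unilateral gains on this good satisfies

$$
\Gamma\ge(\pi-\lambda)(Z(\lambda)-Q)-Cm\Delta-Cm|\pi-\lambda|/\alpha. \tag{3}
$$

*Aggregate demand.* Write $\bar Z(x)=\mathbb EZ(x)$. By (A3), for every $x$,

$$
(\pi-x)(\bar Z(x)-Q)\ge\epsilon^2m(\pi-x)^2. \tag{4}
$$

Let $\zeta=\sup_x|Z(x)-\bar Z(x)|$. Since $Z$ is Lipschitz,

$$
\mathbb E\zeta^2\le2\operatorname{Var}Z(0)+2\int_0^1\operatorname{Var}Z'(x)\,dx .
$$

Assumption (A2) implies $\delta n\le n-Q$, so $\delta Q\le m$. By independence,

$$
\operatorname{Var}Z(0)\le2\kappa\delta Q+2\theta\epsilon m\le4m,\qquad\operatorname{Var}Z'(x)\le(1-\delta)|A|\theta^2L^2\le L^2m .
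$$

Thus $\mathbb E\zeta^2\le Cm$.

*Conclusion.* Put $e^2=\mathbb E(\pi-\lambda)^2$ and $h=1/(1+\tau)\ge1/(2m)$. Use (4) at $x=\lambda$ in (3), and apply the Cauchy–Schwarz inequality and Lemma 1:

$$
\frac{\mathbb E\Gamma}m\ \ge\ \epsilon^2e^2-Ce\big(\sqrt h+1/\alpha\big)-Ch\ \ge\ \frac{\epsilon^2}2e^2-C\big(h+\alpha^{-2}\big).
$$

Multiply by $m$, remove the conditioning, and sum over $t$ and $k$. Each bidder's total expected gain is an average over fixed rules, so the sum of the gains is at most $\mathcal R_T$. ∎

## C Proof of Theorem 2

Fix a bidder. Let $\Psi_t(\eta)$ be $1/\eta$ times the logarithm of the uniform average, over rules, of $\exp(\eta\sum_{j\le t}r_{j,i}(\phi))$. It is nondecreasing in $\eta$, and the rates $\eta_t$ are nonincreasing. Therefore

$$
\max_\phi\sum_tr_{t,i}(\phi)-\frac\ell{\eta_T}\le\Psi_T(\eta_T)\le\sum_t\big(\Psi_t(\eta_t)-\Psi_{t-1}(\eta_t)\big)=\sum_t\frac{\log\langle e^{\eta_tr_{t,i}}\rangle_t}{\eta_t}.
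$$

Since $|r_{t,i}(\phi)|\le K$ and $\eta_t\le1/K$, each summand on the right is at most $\langle r_{t,i}\rangle_t+\eta_t\langle r_{t,i}^2\rangle_t$. We have $\eta_t\le\sqrt{\ell/V_t}$, so $\sum_t\eta_t(V_t-V_{t-1})\le2\sqrt{\ell V_T}$. Also $\ell/\eta_T\le K\ell+\sqrt{\ell V_T}$.

Given the past, the rule drawn in period $t$ is independent of the function $r_{t,i}(\cdot)$. Taking expectations gives

$$
\mathcal R_{T,i}\le3\Big(\ell\,\mathbb E\sum_tr_{t,i}^2\Big)^{1/2}+K\ell. \tag{5}
$$

This proves the first claim.

For the second, let $S=Q\,\mathbb E\sum_{t,k}(\pi_{t,k}-\lambda_{t,k})^2$. The Cauchy–Schwarz inequality gives $\sum_ir_{t,i}^2\le KQ\sum_k(\pi_{t,k}-\lambda_{t,k})^2$. Summing (5) over bidders yields $\mathcal R_T\le3\sqrt{nK\ell S}+nK\ell$.

An absent bidder can win only if his lottery number is among the $Q$ highest. So every bidder loses with conditional probability at least $\delta(1-Q/n)\ge\delta/2$. The winning probabilities sum to $Q$, and hence $\tau_{t,k}\ge\delta Q/2$. Theorem 1 now gives

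$$
S\le C\big(KT/\delta+\sqrt{nK\ell S}+nK\ell\big).
$$

Thus $S\le C(KT/\delta+nK\ell)$. Divide by $KTQ$. ∎

## D Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Condition on the past and the other spot prices, and regard $\pi=\pi_{t,k}$ as the state. Lemma 2 applies with $\rho=e^L$. Divide $[0,1]$ into $J=\lceil\sqrt{1+\tau(0)}\rceil$ equal intervals. Fix one interval $I$ and a point $\pi_0\in I$. Take the cut $(b,u)$ that Lemma 2 provides for $\pi_0$.

Under $\pi_0$, the variable $Y=N-Q-\frac12$ is centered and $|Y|\ge\frac12$. Its variance $\sigma^2$ is thus at least $1/4$, and $\mathbb EY^4\le7\sigma^4$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma/\sqrt7$. The positive and negative parts of $Y$ each have mean $\mathbb E|Y|/2$. By the Cauchy–Schwarz inequality, both $\{N\ge Q+1\}$ and $\{N\le Q\}$ have probability at least $1/28$.

Let $\pi\in I$. Applying (A4) to the events $X_i=1$ and $X_i=0$ gives

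$$
|\nu_i(\pi_0)-\nu_i(\pi)|\le(e^{L/J}-1)\min\big(\nu_i(\pi),1-\nu_i(\pi)\big)\le\frac{2e^L}J\,\nu_i(\pi)\big(1-\nu_i(\pi)\big).
$$

The likelihood ratio of the vector $X$ under $\pi_0$ relative to $\pi$ therefore has second moment

$$
\prod_i\left(1+\frac{(\nu_i(\pi_0)-\nu_i(\pi))^2}{\nu_i(\pi)(1-\nu_i(\pi))}\right)\le\exp\left(\frac{4e^{2L}\operatorname{Var}_\pi N}{J^2}\right)\le C .
$$

Deterministic coordinates contribute a factor of one, and the last step uses Lemma 2. By the Cauchy–Schwarz inequality, both events above have probability at least $c$ under $\pi$.

The first event implies $\lambda\ge b$, and the second implies $\lambda\le b$. Hence $\mathbb E_\pi(\lambda-\pi)^2\ge c(b-\pi)^2$ throughout $I$. For any $b$, the integral of $(b-\pi)^2$ over $I$ is at least $1/(12J^3)$. Summing over the intervals and using the lower bound on the density gives $\mathbb E(\lambda-\pi)^2\ge c/J^2$. By Lemma 2, this is at least $c\,\mathbb E(1/(1+\tau(\pi)))$. Remove the conditioning. ∎

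**Proof of Corollary 1.** Assumption (A2) holds because $n\ge Q+m$. Apply Theorem 1 with $\mathcal R_1\le0$ and let $\alpha\to\infty$. Together with Theorem 3, this shows that the error is within constant factors of $\mathbb E(1/(1+\tau(\pi)))$. With $H$ from Lemma 2,

$$
\mathbb E\tau(\pi)\le\sum_iw_i(1-w_i)\le\mathbb E|W\ominus H|\le C(1+\tau(0)).
$$

All the numbers $1+\tau(\pi)$ are comparable to one another, and hence to $1+\sum_iw_i(1-w_i)$. ∎

## E Proof of Theorem 4

Constants now depend only on $f$, $v$ and $\epsilon$. Fix an equilibrium. Given $\omega$, the bids are independent. Since $f$ is bounded above and away from zero, Lemma 2 applies. Every $1+\tau(\omega)$ is thus comparable to $1+\tau_0$, where $\tau_0=\tau(0)$.

### Step 1: Turnover bounds the error

The quantile $q(\omega)$ stays in a fixed compact subinterval of $(0,1)$. Hence $q'=-\partial_\omega F/f$ lies between $c$ and $C$. Let $\hat\omega(s)$ be the inverse of $q$, extended by $0$ below $q(0)$ and by $1$ above $q(1)$. Define

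$$
\beta(s)=v(s,\hat\omega(s)),\qquad\beta_i=\beta(s_i).
$$

The slope of $\beta$ lies between $c$ and $C$, and $\beta(q(\omega))=P(\omega)$.

Condition on $\omega$, and write $q$ and $P$ for $q(\omega)$ and $P(\omega)$. Since $v$ is nondecreasing in the state,

$$
\beta_i\le P\ \Rightarrow\ v_i\ge\beta_i,\qquad\beta_i\ge P\ \Rightarrow\ v_i\le\beta_i. \tag{6}
$$

The quantities $|v_i-P|$, $|s_i-q|$ and $|\beta_i-P|$ are comparable. The density of $\beta_i$ is at most $C$, and it is at least $c$ within a fixed distance of $P$.

Let $\zeta$ be the supremum, over intervals, of the absolute difference between the number of $\beta_i$ in the interval and its expectation. The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that an empirical distribution function of $n$ i.i.d. variables has uniform error above $z$ with probability at most $2e^{-2nz^2}$. It gives $\mathbb E\zeta^2\le Cn$.

Put $d=|p-P|$. Let trader $i$ deviate to $\beta_i$, rounded to the nearest admissible bid. Write $W_i'$ and $p_i'$ for his new allocation and price. His gain is

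$$
(v_i-p)(W_i'-W_i)+(p-p_i')(W_i'-o_i),
$$

and $|p-p_i'|\le\Delta$.

We have $W_i'=\mathbf 1\{\beta_i>p\}$ unless $\beta_i\in[\lambda-1/\alpha,\lambda^++1/\alpha]$. There are at most $Cn(\Delta+1/\alpha)+\zeta$ such exceptions. Each of them satisfies $|v_i-p|\le C(d+\Delta+1/\alpha)$. Since $d,\Delta\le1$ and $\zeta\le n$, the sum $\Gamma$ of the gains obeys

$$
\Gamma\ge\sum_i(v_i-p)\big(\mathbf 1\{\beta_i>p\}-W_i\big)-Cn\Delta-C(\zeta+n/\alpha)(d+1/\alpha). \tag{7}
$$

Let $W_i^*=\mathbf 1\{s_i>q\}$. The sum in (7) equals

$$
\sum_i(v_i-p)\big(\mathbf 1\{\beta_i>p\}-W_i^*\big)+\sum_i(v_i-P)(W_i^*-W_i)+(P-p)\Big(\sum_iW_i^*-Q\Big).
$$

We bound the three terms in turn.

- In the first, only traders with $\beta_i$ between $p$ and $P$ contribute. By (6), each contributes at least $|\beta_i-p|$. Counting those in the half of the interval next to $P$ gives at least $(d/2)(cnd-\zeta)$.
- The second equals $\Lambda=\sum_{i\in W\ominus W^*}|v_i-P|$. The sum of the $Q$ highest values is at most $QP+\sum_i(v_i-P)W_i^*$, so $\Lambda\ge\mathrm{Loss}$.
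- The third is at least $-d\zeta$, because $\mathbb E\sum_iW_i^*=Q$.

Put $e^2=\mathbb E(d^2\mid\omega)$ and $h=1/(1+\tau(\omega))\ge1/(2n)$. Lemma 1 and the Cauchy–Schwarz inequality give

$$
\frac{\mathbb E(\Gamma\mid\omega)}n\ge\frac{\mathbb E(\Lambda\mid\omega)}n+ce^2-Ce\big(\sqrt h+1/\alpha\big)-C\big(h+\alpha^{-2}\big).
$$

In equilibrium $\mathbb E\Gamma\le0$. Absorb the term linear in $e$ and average over $\omega$ to obtain

$$
\mathbb E(p-P)^2+\frac{\mathbb E\Lambda}n\le C\chi,\qquad\text{where }\chi=\frac1{1+\tau_0}+\frac1{\alpha^2}. \tag{8}
$$

### Step 2: Turnover is bounded or of order $n$

For every $z>0$,

$$
|W\ominus W^*|\le\#\{i:|s_i-q|\le z\}+C\Lambda/z .
$$

Taking $z=\sqrt\chi$ and using (8) gives $\mathbb E|W\ominus W^*|\le Cn\sqrt\chi$. As in (1),

$$
n\epsilon(1-\epsilon)\le\sum_i\operatorname{Var}(W_i^*\mid\omega)\le2\tau(\omega)+2\,\mathbb E\big(|W\ominus W^*|\ \big|\ \omega\big).
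$$

Averaging over $\omega$ yields $n\epsilon(1-\epsilon)\le C(1+\tau_0)+Cn\sqrt\chi$.

Choose constants $\tau_1$ and $\alpha_0$ such that the last term is at most half the left side whenever $\tau_0\ge\tau_1$ and $\alpha\ge\alpha_0$. In that case $1+\tau_0\ge cn$, and (8) gives the second alternative of the theorem.

### Step 3: Bounded turnover implies bounded volume

Suppose $\tau_0<\tau_1$. Lemma 2 gives a fixed set $H$ and a constant $C_1\ge1$ with $\mathbb E|W\ominus H|\le C_1$. Let $H_b$ be the buyers in $H$, and let $H_s$ be the sellers outside $H$.

Let $V$ be the expected volume. We may assume $V\ge2C_1$. Volume counts both the buyers in $W$ and the sellers outside $W$. Hence $|H_b|$ and $|H_s|$ are at least $V-C_1\ge V/2$.

Call a member of $H_b$ *regular* if his bid has rank at most $Q-1$. Call a member of $H_s$ *regular* if his bid has rank at least $Q+2$. At most $|W\ominus H|+2$ members of the two sets are irregular.

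If a regular trader changes his bid to $y$, his gain is as follows.

| | $y<\lambda$ | $\lambda<y<\lambda^+$ | $y>\lambda^+$ |
|---|---|---|---|
| Buyer | $-(v_i-p)$ | $\gamma(\lambda^+-y)$ | $0$ |
| Seller | $0$ | $(1-\gamma)(y-\lambda)$ | $v_i-p$ |

Let $G_i(y)$ be the gain from bidding $y$ rounded to the nearest admissible bid. For a regular trader it is within $1/\alpha$ of the table, unless $y$ is within $1/\alpha$ of $\lambda$ or $\lambda^+$. A buyer who bids zero, or a seller who bids one, always has a nonnegative payoff. So, regardless of ties, $G_i(0)\ge-(v_i-p)$ for regular buyers and $G_i(1)\ge v_i-p$ for regular sellers.

Put $\pi(\omega)=\mathbb E(v_i\mid\omega)$. Integration by parts gives

$$
\pi'(\omega)=\mathbb E(\partial_\omega v\mid\omega)-\int_0^1\partial_sv\,\partial_\omega F\,ds\ \ge\ c .
$$

Similarly, $\mathbb E(s_i\mid\omega)$ is increasing and Lipschitz. There is therefore a nondecreasing Lipschitz function $\psi:[0,1]\to[0,1]$, depending only on $f$ and $v$, with $\psi(\pi(\omega))=\mathbb E(s_i\mid\omega)$. Define

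$$
\begin{aligned}
S={}&\frac1{|H_b|}\sum_{i\in H_b}\left((1-\gamma)\int_0^1G_i\,d\psi+\big((1-\gamma)\psi(0)+\gamma\psi(1)\big)G_i(0)\right)\\
&+\frac1{|H_s|}\sum_{i\in H_s}\left(\gamma\int_0^1G_i\,d\psi+s_i\,G_i(1)\right).
\end{aligned}
$$

All weights are nonnegative. The term $s_iG_i(1)$ is the gain from switching to the bid one with probability $s_i$. Hence $\mathbb ES\le0$ in equilibrium.

Up to $O(1/\alpha)$, the table gives

$$
\int_0^1G_i\,d\psi=
\begin{cases}
-(v_i-p)\big(\psi(\lambda)-\psi(0)\big)+\gamma\int_\lambda^{\lambda^+}(\lambda^+-y)\,d\psi(y)&\text{for regular buyers},\\[1mm]
(v_i-p)\big(\psi(1)-\psi(\lambda^+)\big)+(1-\gamma)\int_\lambda^{\lambda^+}(y-\lambda)\,d\psi(y)&\text{for regular sellers}.
\end{cases}
$$

Insert these formulas, and the bounds on $G_i(0)$ and $G_i(1)$, for all members of $H_b$ and $H_s$. All terms are bounded, so the irregular members cause an expected error of $O(1/V)$.

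Next replace the averages of $v_i$, $s_i$ and $s_iv_i$ over the two sets by their means given $\omega$. The sets are fixed and have size at least $V/2$, so each average is within $O(V^{-1/2})$ of its mean in $L^1$. The coefficients of these averages are bounded and common to the whole set. The expected error is therefore $O(V^{-1/2})$, however the prices depend on the signals.

The terms in $\psi(0)$ and $\psi(1)$ cancel. We obtain $\mathbb ES\ge\mathbb ES_0-C(V^{-1/2}+1/\alpha)$, where, with $\pi=\pi(\omega)$,

$$
\begin{aligned}
S_0={}&\operatorname{Cov}(s_i,v_i\mid\omega)+(\pi-p)\big(\psi(\pi)-(1-\gamma)\psi(\lambda)-\gamma\psi(\lambda^+)\big)\\
&+\gamma(1-\gamma)(\lambda^+-\lambda)\big(\psi(\lambda^+)-\psi(\lambda)\big).
\end{aligned}
$$

Substituting $p=(1-\gamma)\lambda+\gamma\lambda^+$ turns this into

$$
S_0=\operatorname{Cov}(s_i,v_i\mid\omega)+(1-\gamma)(\pi-\lambda)\big(\psi(\pi)-\psi(\lambda)\big)+\gamma(\pi-\lambda^+)\big(\psi(\pi)-\psi(\lambda^+)\big).
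$$

The last two terms are nonnegative because $\psi$ is nondecreasing. The covariance is at least $c$ because $\partial_sv$ and $f$ are bounded away from zero. Consequently,

$$
0\ge\mathbb ES\ge c-C\big(V^{-1/2}+1/\alpha\big).
$$

Increase $\alpha_0$ so that $C/\alpha_0\le c/2$. Then $V$ is at most a constant $V_0$, which is the first alternative. ∎
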